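# Worst-Case Generalization Error of a Restricted Boltzmann Machine in Bayesian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aoyagi (2010) showed that a restricted Boltzmann machine without biases, with $M$ observable and $N<M$ hidden units, has Bayesian generalization error asymptotic to $MN/(4n)$ at the uniform distribution. We show how badly this rate can fail when the true distribution varies with the sample size $n$. The prior density is assumed to be bounded above and below on a cube. For $N\ge3$ and $M\ge N+2$, we construct true distributions within Kullback distance $O(\log n/n)$ of the uniform one whose error has order $\log n/n$. Maximum likelihood on the same cube has error $O(1/n)$ uniformly. If also $M\ge2N+1$ and $N\ne5$, the worst-case Bayesian error lies asymptotically between $1-(N+1)/M$ and $1+\sqrt{(N+4)/M}$ times $(MN/4)\log n/n$. The constant is therefore sharp as $M/N\to\infty$.

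**Keywords:** Boltzmann machine, non-regular learning machine, worst-case generalization error, learning coefficient

## 1. Introduction

A learning method has to be chosen before the true distribution is known. For hierarchical models, a standard reason to choose Bayesian estimation is its learning curve. At each fixed true distribution in the model, the generalization error is asymptotically $\lambda/n$, where the learning coefficient $\lambda$ is at most half the number of parameters (Watanabe, 2001, 2009). For the restricted Boltzmann machine with $M>N$, Aoyagi (2010, Theorem 3) obtained $\lambda=MN/4$ at the uniform distribution. That paper distinguishes this direct problem, in which the truth is given, from the inverse problem of choosing a model and an algorithm when it is not. For the inverse problem, one needs to know whether a bound of order $1/n$ holds for all true distributions at once.

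For example, take five observable and three hidden units. Weights of size $n^{-1/4}$ produce pair interactions of size $n^{-1/2}$, but four-unit interactions of size only $n^{-1}$. There is another way to be close to the uniform distribution. The three hidden units can have weights of constant size on three observable units and cancel each other exactly. Attaching a fourth observable unit with weights of size $\sqrt{\log n/n}$ then creates a four-unit interaction of that size. The parameters that fit this interaction have less prior mass than the small weights, by a factor $n^{-1/2+o(1)}$ or smaller. The posterior therefore ignores the interaction until doing so costs about $\log n/(2n)$.

In this paper, we prove that such a loss occurs whenever $N\ge3$ and $M\ge N+2$. For $M\ge2N+1$ and $N\neq5$, we make all the hidden units contribute to it, and obtain every coefficient of $\log n/n$ below $N(M-N-1)/4$ (Theorem 2). Near the uniform distribution the coefficient cannot exceed $MN/4$, and when $M/N$ is large it cannot be much greater anywhere (Theorem 3). For $N=3$ and $M\ge7$, the construction is exactly optimal near the uniform distribution, among parameters that stay away from the boundary (Theorem 4).

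Earlier work on Boltzmann machines (Yamazaki and Watanabe, 2005; Aoyagi, 2010, 2013) and on the related factor analysis model (Drton et al., 2025) computes or bounds $\lambda$ at a fixed truth. The closest study of a moving truth is that of Watanabe and Amari (2003). They place the truth at Kullback distance proportional to $1/n$ from the singularities of a layered model. They find that the error stays below that of a regular model when the input-to-hidden parameter has dimension at least four. For the restricted Boltzmann machine, our examples exceed the regular value by an unbounded factor at distance $O(\log n/n)$.

Several of the underlying ideas are known. Upper bounds obtained from prior mass are standard (Ghosal, Ghosh, and van der Vaart, 2000). Competition between regions with different learning coefficients is the usual explanation of Bayesian phase transitions (Watanabe, 2009; Chen et al., 2023). Consistent model selection is also known to lose the minimax rate (Yang, 2005). Here the loss occurs in a single model, even with a flat prior, and our task is to find its size.

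Section 2 reduces the problem to estimates of volumes, and Section 3 describes the model. Section 4 states the results and Section 5 concludes. The theorems are proved in the appendices.

## 2. Stochastic Complexity and Generalization Error in Bayesian Estimation

Let $W=[-r_0,r_0]^{MN}$, where $r_0>0$ is arbitrary. **Throughout, the prior density $\psi$ is supported on $W$ and lies between two positive constants there.** The model $p(x|a)$, defined in Section 3, has a finite sample space and is positive and analytic in $a$. Constants may depend on $M,N,W,\psi$, all of which are fixed as $n\to\infty$.

Draw $x^n=(x_1,\dots,x_n)$ independently from $p(x|a^*)$, with $a^*\in W$. Set
$$f(x,a)=\log\frac{p(x|a^*)}{p(x|a)},\qquad K(a)=K(a^*,a)=\sum_xp(x|a^*)f(x,a),\qquad K_n(a)=\frac1n\sum_{i=1}^nf(x_i,a).$$
Let $\langle\cdot\rangle_n$ be the average under the posterior, which is proportional to $e^{-nK_n}\psi$. The generalization error is
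$$G(n;a^*)=E\sum_xp(x|a^*)\log\frac{p(x|a^*)}{\langle p(x|a)\rangle_n}.$$
We use the following deterministic version of the stochastic complexity:
$$F(m)=-\log\int_We^{-mK(a)}\,da .$$

Let $\xi_n$ be the $\ell^1$ distance between the empirical and true distributions, so that $E\xi_n^2\le C/n$. All probabilities are bounded below on $W$, so Pinsker's inequality gives $|f|\le C\sqrt K$. Hence, for $0<\delta<1$,
$$|K_n-K|\le C\xi_n\sqrt K\le\delta K+C_\delta\xi_n^2. \tag{1}$$
A maximum likelihood estimator $\hat a\in W$ satisfies $K_n(\hat a)\le0$. Eq. (1) therefore gives
$$\sup_{a^*\in W}E\,K(a^*,\hat a)=O(1/n). \tag{2}$$

**Lemma 1** *Let $a^*_n\in W$ be any sequence, and define $K$ and $F$ using $a_n^*$.*

*(a) If $F(\beta n)=(\alpha+\beta\kappa+o(1))\log n$ for each $\beta$ in a neighborhood of $1$, then $G(n;a^*_n)=(\kappa+o(1))\log n/n$.*

*(b) If $F(2n)\le(\alpha+o(1))\log n$ and $\operatorname{vol}\{a\in W:K(a)\le(\log n)^2/n\}\le n^{-\mu+o(1)}$, then $G(n;a^*_n)\le(\alpha-\mu+o(1))\log n/n$. One may always take $\alpha=MN/2$.*

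(Proof) We compare $G$ with the Gibbs generalization and training errors (cf. Watanabe, 2009). Put $G_g(n)=E\langle K\rangle_n$. Convexity gives $G(n)\le G_g(n)$. By Bayes' formula, Jensen's inequality, exchangeability and Eq. (1),
$$G(n)=E\log\langle e^{f(x_{n+1},a)}\rangle_{n+1}\ge E\langle K_{n+1}\rangle_{n+1}\ge(1-\delta)G_g(n+1)-C_\delta/n .$$
For real $u$, we have $un\langle K\rangle_n\le\log\langle e^{unK}\rangle_n$. Applying Eq. (1) to the numerator and denominator of the last average gives
$$unG_g(n)\le F((1+\delta)n)-F((1-\delta-u)n)+C_\delta. \tag{3}$$
Since $K$ is bounded, using $n+1$ samples with the same truth changes the right side by $O(1)$.

For (a), take $u=\pm\eta$ with $\eta>0$ small and fixed, and let $\delta\to0$ after $n\to\infty$. For (b), take $u=1-2\delta$ and use
$$e^{-F(\delta n)}\le n^{-\mu+o(1)}+Ce^{-\delta(\log n)^2}.$$
Finally, $K(a)\le C|a-a^*|^2$ gives $F(2n)\le(MN/2)\log n+C$. Q.E.D.

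## 3. Restricted Boltzmann Machine

Let $a$ be an $M\times N$ matrix with rows $A_1,\dots,A_M$. From now on, $x_i$ denotes a coordinate of $x\in\{1,-1\}^M$. Summing $\exp(\sum a_{ij}x_iy_j)$ over the hidden states $y\in\{1,-1\}^N$ gives
$$p(x|a)\propto\exp H\Big(\sum_ix_iA_i\Big),\qquad H(v)=\sum_{j=1}^N\log\cosh v_j .$$

Write $\mathbb E_x$ for the uniform average, and $x^S=\prod_{i\in S}x_i$. Define
$$\Phi_S(a)=\mathbb E_x\Big[x^SH\Big(\sum_ix_iA_i\Big)\Big],\qquad g_S(a)=\mathbb E_x\Big[x^S\nabla H\Big(\sum_ix_iA_i\Big)\Big]\in\mathbb R^N .$$
The characters $x^S$ also underlie the eigenvalue analysis of Aoyagi (2010). We have $\Phi_S=0$ for odd $|S|$ and $g_S=0$ for even $|S|$.

Let $\Phi(a)$ be the vector of the interactions $\Phi_S(a)$ over nonempty even sets $S$. These are natural parameters of an exponential family whose Fisher matrix is positive definite, and is the identity at $0$. Therefore, on $W$,
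$$K(a^*,a)\asymp|\Phi(a)-\Phi(a^*)|^2,\quad\text{with ratio tending to }\tfrac12\text{ as }\Phi(a),\Phi(a^*)\to0. \tag{4}$$

Both $\Phi_S$ and $g_S$ are odd in $A_i$ for $i\in S$, and even in every other row. Consequently,
$$|\Phi_S(a)|+|g_S(a)|\le C\prod_{i\in S}|A_i|, \tag{5}$$
$$\Phi_{S\cup\{l\}}(a)=\langle g_S(a),A_l\rangle+O(|A_l|^3)\qquad(l\notin S). \tag{6}$$

For an $M\times N$ matrix $v$ with rows $v_i$, let $\operatorname{Gr}(v)$ have entry $\langle v_i,v_k\rangle$ at each pair $\{i,k\}$ and entry $0$ at larger sets. For bounded $v$,
$$\Phi(\sqrt\rho\,v)=\rho\operatorname{Gr}(v)+O(\rho^2). \tag{7}$$
Let $\mathcal C$ be the closure of the image of $\operatorname{Gr}$.

**Remark 1** Suppose that $z$ is supported on pairs. Suppose also that, after $e$ indices are deleted, its remaining entries are inner products of vectors in $\mathbb R^{N-e}$. Then $z\in\mathcal C$. To see this, restore the deleted indices one at a time. To restore $i$, add a coordinate, equal to $u$ for $i$ and to $z_{ik}/u$ for each index $k$ already present. Set the other coordinates of $i$ to zero, and let $u\to\infty$.

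## 4. Main Results

Note that $K(a^*,0)$ is the Kullback distance from the truth to the uniform distribution.

**Theorem 2** *Assume that $N\ge3$ and $M\ge N+2$. Set*
$$\kappa_0=\begin{cases}N(M-N-1)/4,&\text{if }M\ge2N+1\text{ and }N\ne5,\\ N(M-N-1)/10,&\text{otherwise.}\end{cases}$$
*For every $0<\kappa<\kappa_0$ and every neighborhood $V\subset W$ of $0$, there are $a_n^*\in V$ such that*
$$K(a_n^*,0)=O\Big(\frac{\log n}{n}\Big),\qquad G(n;a_n^*)=(\kappa+o(1))\frac{\log n}{n}.$$

The proof is in Appendix B. The same sequence works for every prior allowed in Section 2. The truth depends on $n$, so the theorem is consistent with the known asymptotics at fixed $a^*$. The next two theorems, proved in Appendix C, limit what any other sequence can do.

**Theorem 3** *Assume that $M>N$.*

*(Case 1): If $a_n^*\in W$ and $K(a_n^*,0)\le n^{-1+o(1)}$, then*
$$G(n;a_n^*)\le\Big(\frac{MN}4+o(1)\Big)\frac{\log n}n.$$

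*(Case 2): Over all true parameters,*
$$\sup_{a^*\in W}G(n;a^*)\le\frac{MN}4\Big(1+\sqrt{\frac{N+4}M}+o(1)\Big)\frac{\log n}n .$$

Thus the worst-case error has exact order $\log n/n$ for $N\ge3$ and $M\ge N+2$. If also $M\ge2N+1$ and $N\ne5$, then, with $\lambda=MN/4$,
$$1-\frac{N+1}M-o(1)\ \le\ \frac{\sup_{a^*\in W}G(n;a^*)}{\lambda\log n/n}\ \le\ 1+\sqrt{\frac{N+4}M}+o(1). \tag{8}$$

**Theorem 4** *Assume that $M>N$, that the $a_n^*$ lie in a compact subset of the interior of $W$, and that $K(a_n^*,0)=O(\log n/n)$.*

*(Case 1): If $N\le2$, then $G(n;a_n^*)=o(\log n/n)$.*

*(Case 2): If $N=3$, then $G(n;a_n^*)\le(3(M-4)/4+o(1))\log n/n$.*

So the condition $N\ge3$ in Theorem 2 is necessary, and $\kappa_0$ is best possible for $N=3$ and $M\ge7$.

## 5. Conclusion

For $N\ge3$ and $M\ge N+2$, the learning curve $MN/(4n)$ cannot be extended to a bound $C/n$ that is uniform in the truth. This holds for every constant $C$, however small the parameter cube is. By Eq. (2), Bayesian estimation with the priors considered here is worse than maximum likelihood in the worst case, by a factor of order at least $\log n$.

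In the range of Eq. (8), when $M/N$ is large, the size of the loss has a simple meaning. The singularity lowers the coefficient of $\log n$ in the stochastic complexity from $MN/2$ to $MN/4$. Almost all of this saving reappears, divided by $n$, as generalization error at a nearby truth.

We have not determined the exact worst-case constant for each $(M,N)$. Theorem 2 does not cover $M\le N+1$, and Theorem 4 says nothing about truths farther from the uniform distribution. These cases remain for future work.

## Appendix A. Parameters Near the Uniform Distribution

Let $Y(a)$ be the span of the vectors $g_S(a)$. Equivalently, it is the span of the gradients $g(x)=\nabla H(\sum_ix_iA_i)$.

**Lemma 5** *Suppose that $\Phi(a)=0$. Let $L$ index the nonzero rows of $a$, and let $\ell=|L|$. Then $\dim Y(a)\ge\ell$. Moreover, the Jacobian of $(\Phi_S)_{\emptyset\ne S\subset L}$ with respect to these rows has rank at least $\binom\ell2$.*

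(Proof) The strictly convex function $H$ has the same value at all the points $\sum_ix_iA_i$. Flipping $x_i$ therefore gives
$$m_i(x):=x_i\langle g(x),A_i\rangle>0\qquad(i\in L).$$
Given $0\ne c\in\mathbb R^L$, choose $x$ with $c_ix_i=|c_i|$. Then $\langle g(x),\sum c_iA_i\rangle>0$. So the $A_i$, $i\in L$, are independent modulo $Y(a)^\perp$, which proves the first statement.

Next, move each $A_k$, $k\in L$, in the direction $\sum_{i\in L,\,i<k}c_{ik}A_i$, where $c\neq0$. The derivative of $H(\sum x_iA_i)$ is
$$\sum_{i\in L}m_i(x)\,x_i\sum_{k\in L,\,k>i}c_{ik}x_k .$$
Let $i_0$ be the largest index whose inner sum is not identically zero. Choose the $x_k$ with $k>i_0$ so that this sum is nonzero. Choose the remaining signs in decreasing order so that every term is nonnegative. The total is then positive. In the same way, it can be made negative. The derivative is thus a nonconstant function of $(x_i)_{i\in L}$, so the Jacobian is injective on this $\binom\ell2$-dimensional space of directions. Q.E.D.

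We now rescale the rows, writing $A_i=t_iU_i$ and $t^S=\prod_{i\in S}t_i$. By parity,
$$\Psi_S(t,U)=\Phi_S(a)/t^S\qquad\text{and}\qquad g_S(a)/t^S$$
are analytic in $(t,U)$, including where some $t_i$ vanish. Put $\Lambda(a)=\mathbb E_x\nabla^2H(\sum x_iA_i)$, a positive definite matrix.

Suppose that $t_i$ is nonzero exactly for $i\in L$. For odd $S\subset L$ and distinct $i,k\notin L$, differentiation gives the values
$$\Psi_{S\cup\{k\}}=\langle g_S,U_k\rangle/t^S,\qquad\Psi_{\{i,k\}}=\langle U_i,\Lambda U_k\rangle,\qquad g_k/t_k=\Lambda U_k. \tag{9}$$
On the right sides, $g_S$ and $\Lambda$ depend only on the rows in $L$.

Consider a sequence $\rho\to0$, together with $a\in W$ and scales $t_i$ such that
$$|\Phi(a)|\le C_0\rho,\qquad t_i/2\le\max(|A_i|,\sqrt\rho)\le t_i, \tag{10}$$
where $C_0$ is fixed. Put $\tau_i=t_i/\sqrt\rho\ge1$. Pass to a subsequence on which $a,t,U$ converge to $\bar a,\bar t,\bar U$, and each $\tau_i$ converges in $[1,\infty]$. Call row $i$

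- *large* if $\bar t_i>0$,
- *small* if $\tau_i$ is bounded,
- *medium* otherwise.

Let $L$ and $D$ index the large and medium rows, and let $\ell=|L|$. The nonzero rows of $\bar a$ are those in $L$, and $\Phi(\bar a)=0$. Also, $\bar U_i\ne0$ for $i\in D$. Write $Y=Y(\bar a)$ and $\Lambda=\Lambda(\bar a)$.

**Lemma 6** *For $k\notin L$, we have $\bar U_k\in Y^\perp$, and $\langle\bar U_i,\Lambda\bar U_k\rangle=0$ for all $i\in D\setminus\{k\}$. Hence $\ell+|D|\le N$, and the vectors $\bar U_k$ of the small rows span a space of dimension at most $N-\ell-|D|$.*

(Proof) Use Eq. (9) and $|\Psi_S|\le C_0\rho/t^S$. We have $\rho/t_k\to0$ for every $k$, and $\rho/(t_it_k)\to0$ for $i\in D$. This gives the orthogonality relations. The dimension bounds follow because $\dim Y\ge\ell$ by Lemma 5. Q.E.D.

**Lemma 7** *Assume that $M>N$. For fixed $C_0>0$, as $\rho\to0$,*
$$\int_{\{a\in W:\,|\Phi(a)|\le C_0\rho\}}\ \prod_{i=1}^M\max\Big(1,\frac{|A_i|}{\sqrt\rho}\Big)^{M-N-1}da=O\big(\rho^{MN/2}|\log\rho|^M\big).$$

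(Proof) Let $\Omega(\rho,t)$ be the set of $a\in W$ satisfying Eq. (10). Dyadic choices of $t$ cover the domain by $O(|\log\rho|^M)$ such sets. It is enough to prove
$$\operatorname{vol}\Omega(\rho,t)\le C\rho^{MN/2}\prod_i\tau_i^{-(M-N-1)}. \tag{11}$$
For this, it suffices to show that every sequence of nonempty sets with $\rho\to0$ has a subsequence satisfying such a bound. We may therefore assume that $t$ and the $\tau_i$ converge. Order the rows with the large ones first, then the medium ones, then the small ones.

Let $\bar U$ be a limit point of the rescaled sets. Select the following coordinates of $\Psi$.

- Take $\binom\ell2$ coordinates $\Psi_S$, $S\subset L$, with independent differentials at $(\bar t,\bar U)$.
- Fix $\ell$ sets $S\subset L$ with independent vectors $g_S(\bar a)$. For each $k\notin L$, take $\Psi_{S\cup\{k\}}$ for these sets, and take $\Psi_{\{i,k\}}$ for $i\in D$, $i<k$.

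Lemma 5 allows both choices. By Eq. (9), the Jacobian of the selected coordinates with respect to $U$ is block triangular at $(\bar t,\bar U)$. The diagonal block for row $k\notin L$ consists of nonzero multiples of the chosen $g_S(\bar a)$ and the vectors $\Lambda\bar U_i$ with $i\in D$, $i<k$. These are independent: pairing a linear relation with $\bar U_i$ removes every term except the one in $\Lambda\bar U_i$, by Lemma 6.

The selected coordinates can therefore be completed, by linear functions of $U$, to a chart near $\bar U$. For $t$ near $\bar t$, this chart has a fixed domain, and its derivative and inverse derivative are uniformly bounded.

A selected coordinate $\Psi_S$ is confined to an interval of length $2C_0\rho/t^S$. Up to constants, these lengths give one factor $1/(\tau_i\tau_k)$ for each pair of rows that are not both small. For two small rows, the same factor is of order one. Hence the part of the rescaled set in this chart has volume $O(\prod_i\tau_i^{-(M-1)})$.

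The limit points form a compact set, so finitely many charts eventually cover the rescaled sets. Multiplying by the Jacobian $\prod_it_i^N=\rho^{MN/2}\prod_i\tau_i^N$ gives Eq. (11). Q.E.D.

Together with Eq. (7), this shows that Aoyagi's local value $\lambda=MN/4$ is also the value on the whole cube $W$.

## Appendix B. Construction of the True Distributions

Define
$$w_\rho(a)=\sum_{i=1}^M\frac{\log\max(1,|A_i|/\sqrt\rho)}{\log(1/\sqrt\rho)} .$$
In the limit, a large row contributes $1$ and a small row contributes $0$. Call $(z,s)$ a *limit pair* if it is a finite limit of $(\Phi(a)/\rho,\,w_\rho(a))$ along a sequence with $a\in W$ and $\rho\to0$. By Eq. (5),
$$\text{if }|S|=4\text{ and }z_S\ne0,\text{ then the rows in }S\text{ contribute at least }2\text{ to }s. \tag{12}$$

**Lemma 8** *Assume that $M\ge N+2$. Let $a^*(\rho)\in W$ satisfy $\Phi(a^*(\rho))=\rho\zeta+o(\rho)$. Assume that $\zeta=\zeta'+\zeta''$, where $\zeta'\in\mathcal C$ and $\zeta''$ is supported on sets of size four, with $\sigma=|\zeta''|>0$. Suppose that, for some $s_0>0$, every limit pair satisfies*
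$$|z-\zeta|^2\ge\sigma^2(1-s/s_0). \tag{13}$$
*Let $0<\kappa<s_0(M-N-1)/4$, and define $\rho_n$ by $n\rho_n^2\sigma^2/2=\kappa\log n$. Then*
$$K(a^*(\rho_n),0)=O(\log n/n),\qquad G(n;a^*(\rho_n))=(\kappa+o(1))\log n/n.$$

(Proof) The first statement follows from Eq. (4). Write $\rho=\rho_n=n^{-1/2+o(1)}$, and fix $\beta>0$ with $\beta\kappa\le s_0(M-N-1)/4$. By Lemma 1 (a), it is enough to show that
$$\int_We^{-\beta nK}da=n^{-MN/4-\beta\kappa+o(1)}. \tag{14}$$

Given $\varepsilon>0$, choose a bounded nonempty open set of matrices $v$ with $|\operatorname{Gr}(v)-\zeta'|<\varepsilon$. The points $a=\sqrt\rho\,v$ fill a volume of order $\rho^{MN/2}$. By Eqs. (4) and (7), they satisfy $K\le\rho^2(\sigma^2+\varepsilon^2+o(1))/2$. Letting $\varepsilon\to0$ gives the lower bound in Eq. (14).

For the upper bound, choose $C_0$ so large that $\beta nK\ge(MN/4+\beta\kappa)\log n$ wherever $|\Phi|>C_0\rho$. On the remaining set, $(\Phi/\rho,w_\rho)$ is bounded. Eq. (13) and compactness therefore give, uniformly on that set,
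$$nK\ge\kappa\,(1-w_\rho/s_0-o(1))\log n.$$
It follows that
$$e^{-\beta nK}\le n^{-\beta\kappa+w_\rho(M-N-1)/4+o(1)}=n^{-\beta\kappa+o(1)}\prod_i\max\Big(1,\frac{|A_i|}{\sqrt\rho}\Big)^{M-N-1}.$$
Now apply Lemma 7. Q.E.D.

### B.1 Two Blocks

We need square weight matrices with $\Phi=0$ for which $\nabla H$ has nonzero cubic coefficients. In each of the following blocks, the vectors $g_i$ form a basis. For a triple $T$, write
$$g_T=\sum_ic_{T,i}\,g_i. \tag{15}$$

*Size three.* Take
$$b=h\begin{pmatrix}-u&1&1\\1&-u&1\\1&1&-u\end{pmatrix}.$$
The three pair interactions are equal by symmetry. After division by $h^2$, they are analytic in $(h,u)$ and equal $1-2u+O(h^2)$. The implicit function theorem gives an analytic $u(h)=1/2+O(h^2)$ with $\Phi(b)=0$.

Expanding $\tanh$ shows that $g_i$ is the $i$th row of $b$ up to $O(h^3)$, and that $g_{\{1,2,3\}}=h^3(1,1,1)+O(h^5)$. For small $h>0$, the $g_i$ form a basis. The three coefficients in Eq. (15) are equal, with value $\frac23h^2+O(h^4)$.

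*Size four.* Take $b=hJ$, where
$$J=\begin{pmatrix}0&1&1&1\\1&0&1&-1\\1&-1&0&1\\1&1&-1&0\end{pmatrix}.$$
The matrix $J/\sqrt3$ is orthogonal, and each column of $J$ has three nonzero entries. The pair interactions are a common multiple of the inner products of the rows, and there is no four-unit interaction. So $\Phi(b)=0$. Also,
$$\tanh\big(h(x_1+x_2+x_3)\big)=\alpha_1(x_1+x_2+x_3)+\alpha_3x_1x_2x_3,$$
where $\alpha_1=(\tanh3h+\tanh h)/4$ and $\alpha_3=(\tanh3h-3\tanh h)/4\ne0$.

Thus $g_i$ is $\alpha_1$ times the $i$th row of $J$, and $g_T=\pm\alpha_3e_j$, where $j$ is the index missing from $T$. It follows that $|c_{T,i}|=|\alpha_3|/(3\alpha_1)$ for $i\in T$, and $c_{T,i}=0$ for $i\notin T$.

### B.2 Proof of Theorem 2 for $M\ge N+2$

Let $m=\min(\lfloor N/3\rfloor,\lfloor M/4\rfloor)$. For $N\ge3$ and $M\ge N+2$, we have $m\ge N/5$.

Place $m$ copies of the block of size three on disjoint rows and columns. Give each copy one further row, equal to $\rho(1,1,1)$ on its columns. Set all other entries to zero. For small fixed $h$ and small $\rho$, this matrix $a^*(\rho)$ lies in $V$.

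By Eq. (6) and parity, $\Phi(a^*(\rho))=\rho(\zeta'+\zeta'')+O(\rho^2)$. Every pair in the support of $\zeta'$ contains one of the $m$ further rows, so $\zeta'\in\mathcal C$ by Remark 1. The vector $\zeta''$ has equal nonzero entries on $m$ disjoint sets of size four, and no other nonzero entries.

By Eq. (12), a limit pair has $z_S\ne0$ on at most $s/2$ of these sets. So Eq. (13) holds with $s_0=2m$. Lemma 8 gives every $\kappa<m(M-N-1)/2$, and in particular every $\kappa<N(M-N-1)/10$.

### B.3 Proof of Theorem 2 for $M\ge2N+1$, $N\ne5$

**Step 1: the truth.** Call rows $1,\dots,N$ *core rows*, and call the other $M-N$ rows *probe rows*.

Fix an $(M-N)\times N$ matrix $Q$ with orthonormal columns and with every square submatrix nonsingular. Such a matrix exists, since each minor is a nonzero analytic function on the connected manifold of matrices with orthonormal columns.

Write $N$ as a sum of threes and fours, and let $b$ be the corresponding $N\times N$ block diagonal matrix. Then $\Phi(b)=0$, and $g_S(b)=0$ for $|S|\ge5$. Let $c$ be the matrix whose columns are the vectors $c_T$ of Eq. (15). Put $\sigma=\|c\|$, using the Frobenius norm.

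A coefficient $c_{T,i}$ is nonzero only if $i\in T$. Form a weighted graph on the core rows by adding weight $c_{T,i}^2$ to the edge $T\setminus\{i\}$. Within a block, all vertices have the same weighted degree. This degree is positive and continuous for small $h>0$, and tends to $0$ with $h$. We can therefore choose $h$ for each block size so that all degrees are equal, with $\sigma$ as small as we wish. The common degree is $2\sigma^2/N$. Hence, for any set $L$ of core rows,
$$\sum_{i\in T,\ T\setminus\{i\}\subset L}c_{T,i}^2\le\sigma^2|L|/N. \tag{16}$$
Take $\sigma\le1/2$ so small that every matrix within distance $\sigma$ of $Q$ has all minors nonzero.

Let $a^*(\rho)$ have core rows $b$ and probe rows $\rho v_l$, where $v_l$ is defined by $\langle g_i(b),v_l\rangle=Q_{li}$. It lies in $V$ for small $\sigma$ and $\rho$. We have $\Phi(a^*(\rho))=\rho\zeta+O(\rho^2)$, where
$$\zeta_{\{i,l\}}=Q_{li},\qquad\zeta_{T\cup\{l\}}=(Qc_T)_l$$
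for core indices $i$, core triples $T$ and probes $l$. All other entries are zero. Thus $|\zeta''|=\sigma$. Deleting the core rows in Remark 1 shows that $\zeta'\in\mathcal C$.

We will prove Eq. (13) with $s_0=N/(1+8N\sigma)$. Take a sequence defining a limit pair $(z,s)$, and classify its rows as in Appendix A. If $s<2$, then Eq. (12) gives $|z-\zeta|\ge\sigma$. We may therefore assume that
$$s\ge2,\qquad|z-\zeta|\le\sigma.$$
The matrix $Z=(z_{\{i,l\}})_{l,i}$, with $l$ a probe and $i$ a core index, then has all minors nonzero.

**Step 2: every probe row is small.** Suppose that $e$ core rows and $e'$ probe rows are not small. The submatrix of $Z$ on the small probes and small core rows has rank $\min(N-e,\,M-N-e')$. By Eq. (9), its entries are
$$Z_{li}=(\lim\tau_i\tau_l)\,\langle\bar U_i,\Lambda\bar U_l\rangle. \tag{17}$$
Lemma 6 therefore gives
$$\min(N-e,\,M-N-e')\le N-e-e'.$$
Since $M-N>N$, this forces $e'=0$.

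**Step 3: the cubic coefficients require large rows.** Let $X$ be the matrix of probe rows of $a$. Let $\Gamma$ have columns $g_1(a),\dots,g_N(a)$. Step 2 and Eq. (6) give, for every odd set $S$ of core rows,
$$X\Gamma/\rho\to Z,\qquad Xg_S(a)/\rho\to(z_{S\cup\{l\}})_l .$$
Since $Z$ has rank $N$, the matrix $\Gamma$ is eventually invertible. Moreover, $\Gamma^{-1}g_S(a)$ converges to a vector $c'_S$ satisfying $Zc'_S=(z_{S\cup\{l\}})_l$.

Passing to the limit shows that the vectors $g_i(\bar a)$, $i\in L$, span $Y$. They are therefore independent, by Lemma 5.

We claim that the limits of all $N$ vectors $g_i(a)/t_i$ are independent. For $i\in L$ these limits lie in $Y$, and for $i\notin L$ they equal $\Lambda\bar U_i$. Consider a linear relation among them. Pair it with $\bar U_l$ for every probe $l$. By Lemma 6, Eq. (17) and the rank of $Z$, the coefficients of the small rows vanish. Pairing with $\bar U_i$ for $i\in D$ removes the medium rows. The remaining vectors were just shown to be independent, which proves the claim.

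By the claim and Eq. (5),
$$t_i\,|(\Gamma^{-1}g_T(a))_i|\le C|g_T(a)|\le C\,t^T .$$
So, for $i\in T$, we have $c'_{T,i}=0$ unless both rows of $T\setminus\{i\}$ are large. Let $c'$ be the matrix with columns $c'_T$ over the core triples. Eq. (16) and $|L|\le s$ give
$$\|c'-c\|^2\ge\sigma^2(1-s/N). \tag{18}$$

**Step 4: the distance.** Both $\|Z-Q\|$ and $\|Zc'-Qc\|$ are at most $|z-\zeta|\le\sigma$. Hence $\|c'\|\le2\sigma/(1-\sigma)\le4\sigma$, and
$$\|c'-c\|=\|Qc'-Qc\|\le|z-\zeta|+4\sigma^2 .$$
Squaring gives $\|c'-c\|^2\le|z-\zeta|^2+16\sigma^3$. By Eq. (18) and $s\ge2$,
$$|z-\zeta|^2\ge\sigma^2\Big(1-\frac sN-16\sigma\Big)\ge\sigma^2\Big(1-s\Big(\frac1N+8\sigma\Big)\Big).$$
This is Eq. (13). Given $\kappa<N(M-N-1)/4$, choose $\sigma$ so small that $\kappa<s_0(M-N-1)/4$, and apply Lemma 8. Q.E.D.

## Appendix C. Upper Bounds

**Lemma 9** *Let $k=\lfloor\sqrt{M(N+4)}\rfloor$, and assume that $k<M$. For $0<r<1$,*
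$$\sup_z\operatorname{vol}\{a\in W:|\Phi(a)-z|\le r\}\le Cr^{N(M-k)/2}.$$

(Proof) Let $\phi:\mathbb R^M\to\mathbb R^d$, with $d=2^{M-1}-1$, be the map $\Phi$ for one hidden unit. Then $\Phi(a)$ is the sum of $\phi$ over the columns of $a$. Identify $\omega\in\mathbb R^d$ with the even function $\omega(x)=\sum_S\omega_Sx^S$ of mean zero. The Hessian of $\omega\cdot\phi$ at $v$ is
$$\mathbb E_x\big[\omega(x)\cosh^{-2}(v\cdot x)\,xx^t\big].$$
If $\omega$ ranged over all even functions, this would range over all symmetric matrices with constant diagonal. With the condition of mean zero, its range has codimension at most $M$ in the symmetric matrices.

The symmetric matrices of rank less than $M-k$ have codimension $\binom{k+2}2$. So, for each $v$, the $\omega$ that give such a Hessian have codimension at least $\binom{k+2}2-M$. This condition is semialgebraic in $(\omega,e^{v_1},\dots,e^{v_M})$. The union of these sets over $v$ is therefore a semialgebraic cone of codimension at least
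$$m=\binom{k+2}2-2M>MN/2.$$
A generic $m$-dimensional subspace $\mathcal E\subset\mathbb R^d$ meets this cone only at $0$.

Choose a smooth compactly supported $\chi\ge0$ that equals $1$ on $[-r_0,r_0]^M$. For each unit vector $\omega\in\mathcal E$, the Hessian has rank at least $M-k$ at every $v$. Locally in $(\omega,v)$, it is therefore nondegenerate in some fixed set of $M-k$ linear coordinates. Stationary phase in those coordinates (Stein, 1993, Chapter VIII) and a finite partition of unity give
$$\Big|\int e^{\sqrt{-1}\,\omega\cdot\phi(v)}\chi(v)\,dv\Big|\le C(1+|\omega|)^{-(M-k)/2}\qquad(\omega\in\mathcal E).$$

Let $\nu$ be the image of $\chi\,dv$ under $\phi$ followed by orthogonal projection onto $\mathcal E$. The volume in the lemma is at most the $\nu^{*N}$-measure of a ball of radius $r$. By the concentration inequality of Esseen (1966), this measure is at most
$$Cr^m\int_{\omega\in\mathcal E,\,|\omega|\le1/r}|\hat\nu(\omega)|^N\,d\omega\le Cr^{N(M-k)/2}.$$
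Q.E.D.

**Proof of Theorem 3**

Apply Lemma 1 (b) with $\alpha=MN/2$.

In Case 1, Eq. (4) places the set $\{K\le(\log n)^2/n\}$ inside $\{|\Phi|\le n^{-1/2+o(1)}\}$. Lemma 7 gives $\mu=MN/4$.

In Case 2, take any sequence of true parameters. If $k<M$, Lemma 9 gives $\mu=N(M-k)/4$, so that $\alpha-\mu=N(M+k)/4$. If $k\ge M$, the value $\mu=0$ is enough. Q.E.D.

**Proof of Theorem 4**

It suffices to prove the bounds along a subsequence of any given subsequence. Put $\rho=\sqrt{\log n/n}$, classify the rows of $a^*_n$ as in Appendix A, and assume that $\Phi(a_n^*)/\rho\to z$. As above, we may take $\mu=MN/4$ in Lemma 1 (b).

(Case 1): By Lemma 6, every set $S$ with $|S|\ge4$ contains two small rows. If it contains a third row that is not large, then $z_S=0$ by Eq. (5). Otherwise $\ell=N=2$. Lemma 6 then shows that the small rows are $o(\sqrt\rho)$, and again $z_S=0$.

By Eq. (9), Lemma 6 and Remark 1, it follows that $z\in\mathcal C$. The argument for the lower bound in Eq. (14) gives $F(2n)\le(MN/4+o(1))\log n$. We may thus take $\alpha=\mu$.

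(Case 2): Let $I=L\cup D$, so that $|I|\le3$. Use the chart from the proof of Lemma 7. Around the image of $a_n^*$, take the box with half-width $\varepsilon\rho/t^S$ in each selected coordinate $\Psi_S$, and half-width $\varepsilon$ in the other coordinates. For small $\varepsilon$ and large $n$, the corresponding parameters lie in $W$, and $U$ varies by $O(\varepsilon)$. Their volume is at least
$$c_\varepsilon\,\rho^{3M/2}\prod_{i\in I}\tau_i^{-(M-4)}\ge c'_\varepsilon\,\rho^{3M-6}.$$

We claim that every $\Phi_S$ varies by $O(\varepsilon\rho)+o(\rho)$ on this box. This is immediate for the selected coordinates, which include all pairs in $I$. It also holds when $S$ contains two small rows, because then $t^S=O(\rho)$.

The only remaining case has $|I|=3$ and $S=S'\cup\{l\}$ with $l$ small. Here $S'$ is the one unselected set among the four odd subsets of $I$. For the other three subsets $S_1,S_2,S_3$, the vectors $g_{S_j}/t^{S_j}$ form a basis at $(\bar t,\bar U)$. Either $S'=I$ or all the rows in $I$ are large, so the ratios $t^{S'}/t^{S_j}$ are bounded. Hence $g_{S'}=\sum_j\gamma_jg_{S_j}$, with coefficients that are bounded and uniformly Lipschitz in $U$. By Eq. (6),
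$$\Phi_{S'\cup\{l\}}=\sum_j\gamma_j\Phi_{S_j\cup\{l\}}+O(\rho^{3/2}).$$
Since $\Phi_{S_j\cup\{l\}}=O(\rho)$, the claim follows.

Thus $nK\le(C\varepsilon^2+o(1))\log n$ on the box. Letting $\varepsilon\to0$, we may take $\alpha=(3M-6)/2$, and then $\alpha-\mu=3(M-4)/4$. Q.E.D.
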